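# InfoSFT Is a Constant Forecast: A Short Proof of Its Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

InfoSFT, due to Sabbaghi, Pappas, Javanmard and Hassani (2026), weights expert demonstrations by their likelihood under the base model. Its main guarantee concerns one proximal update: the rule is close to an oracle that knows the expert probabilities, and it improves on supervised fine-tuning (SFT) and dynamic fine-tuning (DFT). The original proof handles these claims by separate calculations and ends with an inequality that is checked numerically over an interval.

We give a short, self-contained proof. The updated probability of the demonstration is a forecast of its expert probability, scored by binary cross-entropy. InfoSFT always forecasts the mean, DFT forecasts too little, and SFT forecasts too much. One elementary estimate gives the near-oracle bound and the comparison with DFT, and its mirror image gives the comparison with SFT. The argument also identifies the optimal calibration constant exactly.

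## 1 Introduction

Fine-tuning teaches a language model new behavior from expert demonstrations. Each demonstration is only one draw from the expert, so the learner must decide how strongly to reinforce it. If the model gives the demonstration probability $q$, then SFT uses gradient weight $1$ and DFT (Wu et al., 2025) uses weight $q$. InfoSFT (Sabbaghi et al., 2026) uses $q[\operatorname{logit}\bar p-\operatorname{logit}q]_+$, where $\bar p$ is the mean expert probability of a demonstration.

The main theoretical result of Sabbaghi et al. is their Lemma 4.2. For demonstrations that are unlikely under the base model, it makes three claims: **(i)** the constant $\operatorname{logit}\bar p$ is optimal up to a small error, **(ii)** InfoSFT obtains nearly the oracle's reduction in KL divergence from the expert, and **(iii)** it obtains a strictly larger reduction than DFT and, when $\bar p\le0.98$, than SFT. Their proof expands an implicit equation for the first claim and uses two auxiliary functions and a numerical check for the last. It is natural to ask:

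> *Is there one elementary reason for all three claims?*

We find one by following the probability that the demonstration has *after* the update. Under InfoSFT this probability is $\bar p$, whatever the value of $q$. The whole theorem is then a comparison of other forecasts with a constant one.

**This note contributes** the following:

- **A shorter proof.** The full result follows from one identity and one estimate (Section 3, with proofs in Appendix A). The only numerical facts needed are $e^2>7$ and $e^6>350$.
- **Exact constants.** The optimal constant is exactly $\operatorname{logit}\bar p$. The near-oracle bound is explicit and needs no asymptotic assumption.
- **The scope of the comparison.** We normalize the baselines as the original proof does. Appendix B extends the DFT comparison to all smaller common step sizes, and shows that it is false under arbitrary rescaling.

### 1.1 Related Work

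**The original analysis.** The model, the oracle rule and the theorem are due to Sabbaghi et al. (2026), and their Appendix C is the only earlier proof we know. They observe that the oracle matches the expert probability. Their formulas for the oracle and for InfoSFT are special cases of (3.2) below, and they use the estimates (A.2) for the ratio bound and for DFT. Our simplification is to treat every rule as a forecast. This makes claim (i) immediate and reduces the SFT comparison to the DFT argument by symmetry.

**Proximal updates with binary rewards.** Mroueh (2025) studies KL-regularized updates through their success probability. Dymetman (2026) advocates this parametrization and records the standard log-odds formula in Lemma 3.1(a).

**Soft targets.** Zhao et al. (2026) and Gu et al. (2026) use exponentially tilted distributions as fine-tuning targets. Jing et al. (2026) raise the demonstrated token to a probability floor and rescale the other tokens. With floor $\bar p$, their target coincides with the InfoSFT proximal update.

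**Probability forecasting.** The logarithmic score goes back to Good (1952). Comparing a forecast with the constant mean forecast is standard in forecast verification (Bröcker, 2009), and we borrow that viewpoint. No result from these works is assumed in our proofs.

## 2 Method

We recall the update analyzed by Sabbaghi et al. and then introduce the forecast that it defines.

**The proximal update.** Draw a prompt $x$ and a response $y^*\sim p^*(\cdot\mid x)$ from the expert. Let $\pi_0$ be the base model. Suppressing $x$, write

$$
p=p^*(y^*),\qquad q=\pi_0(y^*)\in(0,1),\qquad \bar p=\mathbb E[p].
$$

All expectations are over $(x,y^*)$, and $p$ and $q$ may be dependent. Given a reward $\Omega$ and a penalty $\beta>0$, the update maximizes $\Omega\,\pi(y^*)-\beta\,\mathrm{KL}(\pi\|\pi_0)$ over distributions $\pi$. Put $u=\Omega/\beta$ and

$$
\pi_u(y)=\frac{\pi_0(y)\,e^{u\mathbf 1\{y=y^*\}}}{Z},\qquad Z=qe^u+1-q. \tag{2.1}
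$$

The objective equals $\beta\,(\log Z-\mathrm{KL}(\pi\|\pi_u))$, so $\pi_u$ is its unique maximizer.

**The weighting rules.** Let $\operatorname{logit}t=\log\frac{t}{1-t}$, with inverse $\sigma(z)=1/(1+e^{-z})$. The rules compared in the original proof are

$$
u_C=C-\operatorname{logit}q,\qquad
u_{\rm info}=\operatorname{logit}\bar p-\operatorname{logit}q,\qquad
u_{\rm DFT}=1,\qquad
u_{\rm SFT}=1/q. \tag{2.2}
$$

**Updates as forecasts.** We call $r_u=\pi_u(y^*)=qe^u/Z$ the *forecast* of the rule $u$. Define the binary cross-entropy, the binary entropy, and the expected loss of a random forecast $r$ by

$$
\ell(a,r)=a\log\frac1r+(1-a)\log\frac1{1-r},\qquad
H_b(a)=\ell(a,a),\qquad
L(r)=\mathbb E[\ell(p,r)],
$$

with $0\log(1/0)=0$. Both terms of $\ell$ are nonnegative. Moreover, $\ell$ is affine in $a$ and satisfies $\ell(a,r)=\ell(1-a,1-r)$.

## 3 Theory: Near-Optimality of the Constant Forecast

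### 3.1 Problem Formulation

An update is judged by the change in its divergence from the expert:

$$
\Delta\mathrm{KL}(u)=\mathrm{KL}(p^*\|\pi_u)-\mathrm{KL}(p^*\|\pi_0)
=\sum_y p^*(y)\log\frac{\pi_0(y)}{\pi_u(y)}.
$$

We assume $\bar p<1$, $\mathrm{KL}(p^*\|\pi_0)<\infty$ and $\mathbb E[p\log(1/q)]<\infty$. These conditions are implicit in the original statement, whose terms are otherwise undefined or infinite.

The first lemma contains Lemma 4.1 of Sabbaghi et al., which we reprove.

**Lemma 3.1 (Updates are forecasts).**

*(a) We have $r_u=\sigma(\operatorname{logit}q+u)$ and*

$$
\Delta\mathrm{KL}(u)=\log Z-pu=\ell(p,r_u)-\ell(p,q). \tag{3.1}
$$

*(b) The second derivative of $\Delta\mathrm{KL}$ in $u$ is $r_u(1-r_u)>0$. The unique minimizer is the oracle rule $u^*=\operatorname{logit}p-\operatorname{logit}q$, whose forecast is $p$. When $p=1$, this is understood as the limit $u\to\infty$.*

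Taking expectations in (3.1) gives

$$
\boxed{\ \mathbb E[\Delta\mathrm{KL}(u)]=L(r_u)-L(q).\ } \tag{3.2}
$$

Rules are therefore ranked by the losses of their forecasts.

### 3.2 Near-Optimality in Expectation

InfoSFT forecasts $\bar p$, so its loss is $L(\bar p)=H_b(\bar p)$. Any forecast that stays well to one side of $\bar p$ does worse.

**Lemma 3.2 (One-sided forecasts lose).** *Let $r\in(0,1)$ be a random variable. If $r\le\bar p/e$ almost surely, or if $1-r\le(1-\bar p)/e$ almost surely, then $L(r)>H_b(\bar p)$.*

DFT satisfies the first condition and SFT the second. This leads to the main result.

**Theorem 3.3 (Lemma 4.2 of Sabbaghi et al., with explicit constants).** *Suppose that $q\le d$ almost surely, where $d\le\bar p/e^2$. For the rules (2.2):*

*(a) The function $C\mapsto\mathbb E[\Delta\mathrm{KL}(u_C)]$ is strictly convex, with unique minimizer $C^*=\operatorname{logit}\bar p$.*

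*(b) The gap to the oracle is*

$$
\mathbb E[\Delta\mathrm{KL}(u_{\rm info})]-\mathbb E[\Delta\mathrm{KL}(u^*)]=H_b(\bar p)-\mathbb E[H_b(p)]\ge0,
$$

*and it vanishes exactly when $p$ is almost surely constant. Both expectations on the left are negative, and*

$$
\frac{\mathbb E[\Delta\mathrm{KL}(u_{\rm info})]}{\mathbb E[\Delta\mathrm{KL}(u^*)]}
\ \ge\ 1-\frac{1+\log(1/\bar p)}{\log(1/d)}.
$$

*(c) We have $\mathbb E[\Delta\mathrm{KL}(u_{\rm info})]<\mathbb E[\Delta\mathrm{KL}(u_{\rm DFT})]$. If $\bar p\le0.98$, then also $\mathbb E[\Delta\mathrm{KL}(u_{\rm info})]<\mathbb E[\Delta\mathrm{KL}(u_{\rm SFT})]$.*

**Remark 3.4.** The original part (a) gives $C^*=\operatorname{logit}\bar p+O(d)$. The error term arises because its proof writes the normalizer of $u_C$ as $e^C/(1-q)+1-q$, whereas (2.1) gives $(1-q)(1+e^C)$. The original ratio bound is $1-O\big(\max\{\log(1/\bar p),1\}/\log(1/d)\big)$ for $d\ll\bar p$. Part (b) gives it with implied constant $2$ for every admissible $d$.

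**Remark 3.5.** The original part (c) describes the DFT comparison as being "under the same budget". Its proof implements this by setting $u_{\rm DFT}=1$, so part (c) above consists of exactly the two inequalities derived there. Appendix B examines other readings of the phrase.

## 4 Conclusion

In the proximal model, InfoSFT moves every demonstration to the mean expert probability. This is the best constant forecast, and its gap to the oracle is at most $H_b(\bar p)$. DFT and SFT miss the mean on opposite sides, and the symmetry of cross-entropy lets one estimate handle both.

## Appendix A: Proofs

**Proof of Lemma 3.1.** **(a)** By (2.1), $\frac{r_u}{1-r_u}=e^u\frac{q}{1-q}$, which is the formula for $r_u$. The ratio $\pi_0/\pi_u$ equals $Ze^{-u}=q/r_u$ at $y^*$, and $Z=(1-q)/(1-r_u)$ elsewhere. Averaging its logarithm with weights $p$ and $1-p$ gives both forms of (3.1).

**(b)** The function

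$$
z\longmapsto\ell(a,\sigma(z))=\log(1+e^z)-az \tag{A.1}
$$

has derivative $\sigma(z)-a$ and second derivative $\sigma(z)(1-\sigma(z))>0$. For $0<a<1$, its unique minimizer is therefore $z=\operatorname{logit}a$. For $a=1$, it decreases strictly to $0$ as $z\to\infty$. Take $a=p$ and $z=\operatorname{logit}q+u$. ∎

**Proof of Lemma 3.2.** If $r\le\delta$ almost surely, then

$$
L(r)\ge\bar p\log\frac1\delta,\qquad\text{while}\qquad H_b(\bar p)<\bar p\log\frac e{\bar p}. \tag{A.2}
$$

The first bound drops the second term of $\ell$. The second uses $(1-\bar p)\log\frac1{1-\bar p}<\bar p$, which is $\log t<t-1$ at $t=1/(1-\bar p)$. Taking $\delta=\bar p/e$ proves the first case.

Replacing $(p,r)$ by $(1-p,1-r)$ changes neither $L(r)$ nor $H_b(\bar p)$, and turns the second case into the first. ∎

**Proof of Theorem 3.3.** We use (3.2) throughout.

**(a)** The forecast of $u_C$ is the constant $\sigma(C)$. Since $\ell$ is affine in its first argument, the loss is $\ell(\bar p,\sigma(C))$. This is the function (A.1) with $a=\bar p$, so it is strictly convex with minimizer $\operatorname{logit}\bar p$.

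**(b)** InfoSFT forecasts $\bar p$ and the oracle forecasts $p$, so the gap is

$$
L(\bar p)-L(p)=H_b(\bar p)-\mathbb E[H_b(p)].
$$

The minimization of (A.1) shows that $\ell(p,\bar p)\ge\ell(p,p)$, with equality only if $p=\bar p$. This gives the sign and the equality case.

Since $q\le\bar p/e$, Lemma 3.2 gives $L(q)>H_b(\bar p)\ge L(p)\ge0$. Both expected changes are thus negative, and their ratio is

$$
\frac{L(q)-H_b(\bar p)}{L(q)-L(p)}
\ \ge\ 1-\frac{H_b(\bar p)}{L(q)}
\ \ge\ 1-\frac{\log(e/\bar p)}{\log(1/d)},
$$

where the last step is (A.2) with $r=q$ and $\delta=d$.

**(c)** It suffices to check the conditions of Lemma 3.2. For DFT we have $Z\ge1$, so

$$
r=\frac{eq}{Z}\le ed\le\frac{\bar p}{e}.
$$

For SFT we have $u=1/q\ge e^2>7$ and $Z\ge qe^u=e^u/u$. Since $ue^{-u}$ decreases for $u\ge1$, and $e^6>2.7^6>350$,

$$
1-r=\frac{1-q}{Z}\le ue^{-u}\le7e^{-7}<\frac{0.02}{e}\le\frac{1-\bar p}{e}.\qquad ∎
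$$

## Appendix B: The Scope of the Comparisons

Nothing in this appendix is needed for Theorem 3.3.

**Larger values of $\bar p$.** The SFT argument works whenever $1-\bar p\ge d^{-1}e^{1-1/d}$. This includes the range $\bar p\le0.988$ reached by the numerical check in the original proof. Indeed, in that range $1/d\ge e^2/0.988>7.47$, and $7.47\,e^{-6.47}<0.012$.

**Smaller common steps.** Give the rewards $\Omega=u_{\rm info}$ and $\Omega=1$ the same penalty $\beta\ge1$, and put $s=1/\beta$. InfoSFT still beats DFT. By (A.2) and $d\le\bar p/e^2$, we have $\mathbb E[\Delta\mathrm{KL}(u_{\rm info})]<-\bar p$. Convexity and $\Delta\mathrm{KL}(0)=0$ then give

$$
\mathbb E[\Delta\mathrm{KL}(s\,u_{\rm info})]\le s\,\mathbb E[\Delta\mathrm{KL}(u_{\rm info})]<-s\bar p\le\mathbb E[\Delta\mathrm{KL}(s)],
$$

where the last step is (3.1) with $Z\ge1$.

**Arbitrary rescaling.** The original proof presents the choice $u_{\rm DFT}=1$ as involving no loss of generality. The following example shows that the scale matters.

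Take two equally likely prompts. On the first, the expert is uniform over two responses, each with base probability $1/21$. On the second, it is uniform over three responses, each with base probability $1/41$. The remaining base mass lies on other responses. Then $\bar p=5/12$, and $d=1/21<5/96<\bar p/e^2$, so the hypotheses of Theorem 3.3 hold.

The rescaled DFT rule $u=\log20$ changes the odds $1/20$ and $1/40$ into $1$ and $1/2$. Its forecasts are $1/2$ and $1/3$, so it is the oracle. No multiple of $u_{\rm info}$ equals this rule, because $u_{\rm info}$ differs between the two prompts. By Lemma 3.1(b), rescaled DFT strictly beats every multiple of InfoSFT.

It also moves less than InfoSFT does. Its update uniquely maximizes $(\log20)\,\pi(y^*)-\mathrm{KL}(\pi\|\pi_0)$, and both updates have $\mathbb E[\pi(y^*)]=\bar p$. Comparing their expected objectives gives

$$
\mathbb E[\mathrm{KL}(\pi_{\log20}\|\pi_0)]<\mathbb E[\mathrm{KL}(\pi_{u_{\rm info}}\|\pi_0)].
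$$

Thus the DFT comparison is false if "the same budget" means an arbitrary common $\beta$, or a common bound on the expected divergence from the base model. A normalization such as (2.2) is a necessary part of the theorem.
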